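\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rk}[thm]{Remark}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\hs}[1]{\Vert #1\Vert_{HS}}
\newcommand{\tn}[1]{\vert\!\vert\!\vert #1\vert\!\vert\!\vert}
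\newcommand{\av}[1]{\langle #1\rangle}

\title[Bulk universality with degenerate covariance]
{Bulk universality for random matrices with dependent entries and degenerate covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20}
\keywords{random matrix theory, dependent entries, local semicircle law, bulk universality, patterned matrices}

\begin{document}

\begin{abstract}
Let $X$ be a real symmetric $n\times n$ random matrix whose entries are centred, have bounded moments of all orders, and fall into independent blocks of size at most $n^{1-\epsilon}$. Entries of one block may depend on each other in any way, and may coincide. Suppose that $H=X/\sqrt n$ satisfies $\E H^2=\Id$ and that the map $B\mapsto\E HBH$ has a two-sided spectral gap. We prove that, in the bulk, the semicircle law holds down to the scale $n^{-1+\gamma}$ for every $\gamma>0$, the eigenvectors are delocalized, and the local eigenvalue statistics at each fixed energy are those of the GOE.

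The covariance of $H$ need not be comparable with that of the GOE, either from above or from below. The theorem extends to sums of independent matrices that are small in the Hilbert--Schmidt norm and have small total covariance. It covers explicit patterned matrices built from $O(n^{1+\epsilon})$ random signs, and random signings of every two-sided expander of degree at least $n^\epsilon$. It fails for blocks of size $O(n)$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

We write $M_n$ for the complex $n\times n$ matrices, $\Id$ for the identity and $\av B=\frac1n\tr B$. The operator, Hilbert--Schmidt and Schatten norms are $\norm\cdot$, $\hs\cdot$ and $\norm\cdot_r$. A real symmetric matrix $H$ with eigenvalues $\lambda_j$ and orthonormal eigenvectors $u_j$ has the empirical spectral distribution (ESD) and Stieltjes transform
\[
 L_n^H=\frac1n\sum_j\delta_{\lambda_j},\qquad m_H(z)=\av{(H-z)^{-1}}.
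\]
The semicircle density is $\rho(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$, and its Stieltjes transform is $m_{sc}$. The letter $W$ denotes a GOE matrix with $\E W_{ab}^2=(1+\delta_{ab})/n$.

On the macroscopic scale the spectrum tolerates a great deal of dependence between the entries. Schenker and Schulz-Baldes \cite{SSB} obtained the semicircle law in expectation for matrices made of large independent classes of entries. Kemp and Zimmermann \cite{KZ} proved concentration of the ESD for independent blocks of size $o(\log n)$, and Polaczyk \cite{Pol} reached the optimal size $o(n^2)$. For general sums of independent matrices there are quantitative results \cite{BBvH,BvH,Tro}, which operate well above the eigenvalue spacing.

Much less is known on the scale of the spacing. The general theory of correlated matrices \cite{Che,AEK,EKS,EHR} proves universality when the correlations are summable and the covariance dominates a multiple of the GOE covariance. The second condition fails as soon as two entries above the diagonal are equal. It therefore excludes the patterned matrices that motivate the block model. Universality without this condition has been proved for particular ensembles, among them band matrices \cite{BEYY,XYYY,YY} and, in recent preprints, polynomials of Wigner matrices \cite{Poly}, finite-volume Anderson models \cite{And} and regular graphs of fixed degree \cite{OAI}. Here we give a general criterion in the semicircular setting: it is enough that the covariance map has a spectral gap.

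Section~\ref{S:Main} states the result and discusses its hypotheses. Section~\ref{S:Ex} applies it to Wigner-type, patterned and band matrices. The tools are collected in Section~\ref{S:Aux}, and the proof occupies Section~\ref{S:Proofs}.

\section{Main results}\label{S:Main}

All ensembles in this paper are real symmetric. We use the block structure of \cite{KZ,Pol}.

\begin{defn}
We write $X\in\mathcal S(d)$ if $\{1,\dots,n\}^2$ has a partition into blocks of at most $d$ elements, each closed under transposition, such that the restrictions of $X$ to the blocks are independent.
\end{defn}

The following theorem is our point of departure.

\begin{thm}[\cite{Pol}]\label{T:Pol}
Let $X_n\in\mathcal S(d_n)$ with $d_n=o(n^2)$, and let the squares of all the entries be uniformly integrable. If $\E L_n^{X_n/\sqrt n}$ converges weakly to a probability measure, then $L_n^{X_n/\sqrt n}$ converges to it weakly in probability.
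\end{thm}

We seek its microscopic counterpart. For a centred random matrix $H$ put
\[
 \sS(B)=\E HBH,\qquad B\in M_n .
\]
If $\E H^2=\Id$, then $\sS$ is a self-adjoint contraction for $\hs\cdot$ that fixes $\Id$.

\begin{defn}
A sequence $H=H_n$ has the property $\mathcal G(\delta,\sigma)$ if $H=\sum_{i\le N}X_i$, where $N\le n^C$, the $X_i$ are independent, centred and real symmetric, and the following hold with constants independent of $n$.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $(\E\hs{X_i}^p)^{1/p}\le C_pn^{-\delta}$ for all $i$ and $p$.
\item $\norm{\E H^2-\Id}\le Cn^{-\delta}$, and $\E|\tr BH|^2\le Cn^{-2\delta}\hs B^2$ for all $B\in M_n$.
\item $\hs{\sS(B)-\av B\Id}\le(1-cn^{-\sigma})\hs B$ for all $B\in M_n$, where $c>0$.
\end{enumerate}
\end{defn}

Condition (A3) is the spectral gap. With a gap of constant size it says that $\sS$ is a quantum expander \cite{Has}, and it then holds for every $\sigma>0$.

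An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$. We write $\xi\prec\zeta$ if $|\xi|\le n^\alpha\zeta$ w.o.p.\ for every $\alpha>0$.

\begin{thm}\label{T:main}
There is an absolute constant $c_0>0$ with the following property. Let $0<\delta\le1/4$ and $0<\sigma\le c_0\delta$, let $H$ satisfy $\mathcal G(\delta,\sigma)$, and let $\mathcal I\subset(-2,2)$ be a compact interval.
\begin{enumerate}[label=\textup{\roman*)}]
\item For every $\gamma>0$ there is $a>0$ such that
\[
 \sup\{|m_H(z)-m_{sc}(z)|:\ \re z\in\mathcal I,\ n^{-1+\gamma}\le\im z\le10\}\prec n^{-a}.
\]
\item For every deterministic unit vector $x\in\R^n$ we have $\max_{\lambda_j\in\mathcal I}|x^\top u_j|^2\prec n^{-1+4\sigma}$.
\item For every $E\in(-2,2)$, $k\ge1$ and $O\in C_c(\R^k)$, the correlation sum
\[
 \E\sum_{j_1,\dots,j_k\ \mathrm{distinct}}O\big(n\rho(E)(\lambda_{j_1}-E),\dots,n\rho(E)(\lambda_{j_k}-E)\big)
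\]
converges to the same limit as for the GOE.
\end{enumerate}
\end{thm}

By Stieltjes inversion, i) gives $L_n^H(J)=(1+o(1))\int_J\rho$ w.o.p., for all intervals $J\subset\mathcal I$ of length at least $n^{-1+\gamma}$. This scale is optimal. We make no attempt to optimize the rate $n^{-a}$, and we treat neither the edges nor the complex Hermitian class.

\begin{cor}\label{C:blocks}
Let $X\in\mathcal S(d_n)$ with $d_n=O(n^{1-\epsilon})$ have centred entries whose moments of each order are uniformly bounded. Suppose that $H=X/\sqrt n$ satisfies $\norm{\E H^2-\Id}=O(n^{-\epsilon})$, and \textup{(A3)} with a gap of constant size. Then \textup{i)--iii)} hold, with the bound $n^{-1}$ in \textup{ii)}.
\end{cor}

Indeed, let $X_i$ and $B_i$ be the restrictions of $H$ and $B$ to the $i$-th block. Then $(\E\hs{X_i}^p)^{1/p}\le C_p\sqrt{d_n/n}$ and $\E|\tr BH|^2\le\sum_i\hs{B_i}^2\,\E\hs{X_i}^2$. So Theorem~\ref{T:main} applies with $\delta=\min(\epsilon/2,1/4)$ and arbitrarily small $\sigma$.

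\begin{rk}
The exponent of $d_n$ is optimal, so the microscopic threshold differs from the threshold $n^2$ of Theorem~\ref{T:Pol}. Let $n=4k^2$ and tile the matrix by $k^2$ squares of side $4k$. Fill each square above the diagonal with $\xi\xi'^\top$, and each diagonal square with $(\xi\xi'^\top+\xi'\xi^\top)/\sqrt2$, using new independent sign vectors $\xi,\xi'$ each time. The resulting symmetric matrix $X$ lies in $\mathcal S(8n)$, and $X/\sqrt n$ has exactly the GOE covariance. Yet its rank is at most $n/4+k$.

The gap cannot be omitted either. Two identical copies of a GOE matrix, placed along the diagonal, satisfy \textup{(A1)} and \textup{(A2)} and have only double eigenvalues.
\end{rk}

The proof follows the difference between the covariance tensors of $H$ and $W$, restricted to the eigenvectors of $H$ in a spectral window. The gap makes this restriction small when the window has width $n^{-4\sigma}$. The main step shows that it stays small while the window shrinks to width $n^{-1+\gamma}$. For this we integrate by parts along rotations of the eigenvectors inside the window, and we control all ways of arranging the tensor as a matrix at once.

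Several ingredients have precedents. Deriving universality from equidistribution of eigenvectors goes back to \cite{BEYY,XYYY}. Overlap bounds in the Hilbert--Schmidt norm appear in \cite{CES}, and descent through scales in steps $n^{-\eps}$ in \cite{KY}. Parts i) and ii) of Lemma~\ref{L:tensor} adapt the crossing estimate of \cite{BBvH}. Our integration by parts is a form of Stein's method, for which see also \cite{Tro}. The final input is the theorem of Landon, Sosoe and Yau \cite{LSY}.

\section{Consequences and examples}\label{S:Ex}

\subsection{Wigner-type theorems}
For ensembles of the kind considered in \cite{SSB}, the gap follows from a condition on the partition alone.

\begin{cor}\label{C:rows}
Let $X\in\mathcal S(d_n)$ with $d_n=O(n^{1-\epsilon})$ have centred entries of variance one, with uniformly bounded moments of each order. Suppose that each block has at most one element in each row. Suppose also that, for some fixed $g>0$, any two distinct rows meet at most $(1-g)n$ common blocks. Then the conclusions of Corollary~\ref{C:blocks} hold, whatever the joint laws inside the blocks.
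\end{cor}

\begin{proof}
We have $\sS(B)_{aa'}=\frac1n\sum_{b,b'}\E(X_{ab}X_{a'b'})B_{bb'}$. By the first assumption, a nonzero term has $a=a'$ if and only if $b=b'$. Thus $\sS$ acts as $B\mapsto\av B\Id$ on diagonal matrices, and it preserves the matrices with zero diagonal. On the latter its kernel is symmetric, with absolute row sums at most $1-g$. Schur's test gives (A3).
\end{proof}

The gap also holds if $\E(\tr BX)^2\ge2g\hs B^2$ for all real symmetric $B$ and $\E H^2=\Id$. In that case $\sS(B)=g\,\E WBW+\E Z'BZ'$ for a Gaussian matrix $Z'$ with $\norm{\E Z'^2}\le1-g$. On traceless matrices the first map has norm at most $1/n$ and the second at most $1-g$. Even here Corollary~\ref{C:blocks} goes beyond \cite{EKS,EHR}. Those papers allow a general limiting density and give optimal rates, but they need summable cumulants and dependence essentially confined to $n^{1/2-\epsilon}$ entries.

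\subsection{Patterned matrices}
Let $X_{ab}=\xi_{I(a,b)}$, where $I$ is a symmetric link function and the $\xi$'s are independent signs. Corollary~\ref{C:rows} applies if each label is used $O(n^{1-\epsilon})$ times and at most once per row, and two rows share at most $(1-g)n$ labels.

For an explicit example let $n$ be prime, let $d=\lceil n^{1-\epsilon}\rceil$, and put
\[
 I(a,b)=\Big((a+b)\bmod n,\ \Big\lfloor\frac{ab\bmod n}{d}\Big\rfloor\Big).
\]
The sum and product of $a$ and $b$ determine $\{a,b\}$, so a label is used at most $2d$ times. If rows $a\ne a'$ share a label with first coordinate $s$, then $a(s-a)-a'(s-a')$ is congruent to an integer in $(-d,d)$. This leaves at most $2d$ values of $s$. Hence this matrix, made of $O(n^{1+\epsilon})$ signs, has GOE statistics. Without the second coordinate of $I$ it would be the reverse circulant matrix, whose limiting ESD is not even semicircular.

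\subsection{Band matrices on expanders}
Let $\Gamma$ be a symmetric stochastic matrix with entries at most $n^{-\epsilon}$. Put $H_{ab}=\sqrt{\Gamma_{ab}}\,\xi_{ab}$, where the $\xi_{ab}$, $a\le b$, are independent and standardized, with uniformly bounded moments of each order. Then $\sS$ acts as $\Gamma$ on diagonal matrices, and has norm at most $n^{-\epsilon}$ on matrices with zero diagonal. Theorem~\ref{T:main} applies if all eigenvalues of $\Gamma$ but one have modulus at most $1-n^{-\sigma}$, with $\sigma$ small in terms of $\epsilon$. In particular, a random signing of any deterministic regular two-sided expander of degree at least $n^\epsilon$ has delocalized bulk eigenvectors and GOE bulk statistics.

\section{Auxiliary lemmas, facts and definitions}\label{S:Aux}

All random variables below have moments of every order bounded by powers of $n$. Hence $\prec$-bounds can be integrated, also conditionally, up to errors $O(n^{-C})$ with $C$ arbitrary. We omit such errors. A bound that is uniform in finitely many real parameters holds for all of them simultaneously, by a union bound on a grid, since the Lipschitz constants are polynomial.

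We use the noncommutative Khintchine and Rosenthal inequalities \cite{LP,JX}. For $p,r\ge2$, a centred Gaussian matrix $M$, and independent centred symmetric matrices $x_i$, they state that
\begin{align}
 (\E\norm M_r^p)^{1/p}&\le C_{p,r}\big(\norm{\E MM^*}_{r/2}^{1/2}+\norm{\E M^*M}_{r/2}^{1/2}\big),\label{eq:Kh}\\
 \E\Big\Vert\sum x_i\Big\Vert_p^p&\le C_p\Big(\Big\Vert\sum\E x_i^2\Big\Vert_{p/2}^{p/2}+\sum\E\norm{x_i}_p^p\Big).\label{eq:Ro}
\end{align}
Large exponents turn these into $\prec$-bounds for operator norms.

\begin{defn}
Let $T$ be a real tensor with $r$ indices, or \emph{legs}, each ranging over $\{1,\dots,n\}$. For a set $I$ of legs, $T_I$ is the matrix whose rows are indexed by the legs in $I$ and whose columns are indexed by the others. For positive semidefinite real matrices $a_j$ put
\[
 T[a_1,\dots,a_r]=(a_1^{1/2}\otimes\dots\otimes a_r^{1/2})T,\qquad T[a]=T[a,\dots,a].
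\]
\end{defn}

The Schatten norms of $T[a_1,\dots,a_r]_I$ increase with each $a_j$. A tensor with four legs acts on $M_n$ by $T(B)_{ad}=\sum_{b,c}T_{abcd}B_{bc}$. For the tensor $(\E Z\otimes Z)_{abcd}=\E Z_{ab}Z_{cd}$ of a symmetric random matrix $Z$, this is the map $B\mapsto\E ZBZ$. Its norm on $(M_n,\hs\cdot)$ is $\norm{T_{\{1,4\}}}=\norm{T_{\{1,3\}}}$, while
\[
 \norm{T_{\{1,2\}}}=v(Z)^2:=\sup_{\hs B\le1}\E|\tr BZ|^2 .
\]

\begin{lemma}\label{L:tensor}
Let $Z,Z'$ be centred real symmetric Gaussian matrices with $v(Z),v(Z')\le v$ and $\norm{\E Z^2},\norm{\E Z'^2}\le b$. Put $T=\E Z\otimes Z-\E Z'\otimes Z'$, $\nu=\norm{T_{\{1\}}}$ and $\ell=\norm{T_{\{1,3\}}}$.
\begin{enumerate}[label=\textup{\roman*)}]
\item We have $\nu\le2v\sqrt b$.
\item For deterministic contractions $J_i$ we have $\norm{T(J_1ZJ_2)}\prec v\nu$. The operator $B\mapsto T(J_1ZJ_2T(B)J_3)$ on $(M_n,\hs\cdot)$ has norm $\prec v\nu\ell$.
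\item For $r\ge2$ and $Y\in M_n\otimes M_m$ we have $\norm{(T\otimes\mathrm{id})Y}_r\le\ell^{2/r}(2b)^{1-2/r}\norm Y_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ be a unit vector. Then $\sum_j\hs{\E(Zx)_jZ}^2\le v^2\E|Zx|^2$, and likewise for $Z'$. This gives i).

The coordinates of $T(J_1ZJ_2)x$ are $\tr(ZJ_2T(xe_l^*)J_1)$, and $\sum_l\hs{T(xe_l^*)}^2\le\nu^2$. So this vector has second moment at most $v^2\nu^2$. In the same way
\[
 \E\hs{T(J_1ZB')}^2\le v^2\sum_{k,l}\hs{B'T(e_ke_l^*)}^2\le v^2\nu^2\hs{B'}^2 .
\]
The adjoints of both operators in ii) have the same form, so \eqref{eq:Kh} gives ii).

Finally, iii) is clear for $r=2$ and follows from complete positivity for $r=\infty$. Interpolation gives the other cases.
\end{proof}

We write $\partial_U$ for the derivative with respect to a symmetric matrix $A$ in the direction $U$. For a function $a$ we abbreviate $a(A)$ to $a$, and write $a_\alpha$ for its value at the $\alpha$-th eigenvalue of $A$.

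\begin{lemma}\label{L:GOE}
Let $a,b,u$ be smooth and $\Theta(X)=[A,aXb]$. Then $\Theta(\Id)=\Theta(A)=0$ and
\begin{equation}\label{eq:self}
 \E(\partial_W\Theta)(W)=\av ab-\av ba .
\end{equation}
In an eigenbasis of $A$,
\begin{equation}\label{eq:cross}
 \E\,\Theta(W)_{\alpha\beta}(\partial_Wu)_{\alpha'\beta'}
 =\tfrac1na_\alpha b_\beta(u_\alpha-u_\beta)(\delta_{\alpha\alpha'}\delta_{\beta\beta'}+\delta_{\alpha\beta'}\delta_{\beta\alpha'}).
\end{equation}
If $Y\in M_n\otimes M_m$ is positive semidefinite and $\tr_1$ is the trace over $M_n$, then
\begin{equation}\label{eq:ptr}
 \E(W\otimes\Id)Y(W\otimes\Id)\le\tfrac2n\Id\otimes\tr_1Y .
\end{equation}
\end{lemma}

\begin{proof}
We have $(\partial_Wu)_{\alpha\beta}=u^{[1]}_{\alpha\beta}W_{\alpha\beta}$, where $u^{[1]}$ is the divided difference. This gives \eqref{eq:cross}. Both $\E(\partial_Wu)W$ and $\E W(\partial_Wu)$ are diagonal, with entries $\frac1n(\sum_\beta u^{[1]}_{\alpha\beta}+u^{[1]}_{\alpha\alpha})$. Since $(xa)^{[1]}_{\alpha\beta}=\lambda_\alpha a^{[1]}_{\alpha\beta}+a_\beta$, the left side of \eqref{eq:self} equals $\frac1nb(\tr a+a)-\frac1na(\tr b+b)$.

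For \eqref{eq:ptr}, add to $W$ an independent antisymmetric Gaussian matrix, so that the sum $W'$ has i.i.d.\ entries of variance $2/n$. The right side is $\E(W'\otimes\Id)Y(W'\otimes\Id)^*$, which dominates the left side.
\end{proof}

For $1/n\le t\le1$ define the weight
\[
 D=D_t(A)=\Id+\sum_{y\in\{1,\frac12,\frac14,\dots\},\ y\ge t}\im(A-iy)^{-1}.
\]
It is comparable, up to absolute constants, with $\Id+(|A|+t)^{-1}$. Put $\widehat U=D^{1/2}UD^{1/2}$ and $\tn U=\norm{\widehat U}$. Expanding each of the $O(\log n)$ resolvents in a Neumann series shows that, for any fixed $c>0$,
\begin{equation}\label{eq:stab}
 \tn U\le n^{-c}\quad\Longrightarrow\quad(1-o(1))D_t(A)\le D_t(A+U)\le(1+o(1))D_t(A).
\end{equation}

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $u(x)=\chi(x)$ or $x\chi(x)$, the Helffer--Sj\"ostrand formula \cite{DS} provides a complex measure $\nu_u$ on $\{\frac12\le|\zeta|\le3\}$ with
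\begin{equation}\label{eq:HS}
 y^{-1}u(A/y)=\int(A-y\zeta)^{-1}\nu_u(d\zeta),\qquad\int|\im\zeta|^{-k}|\nu_u|(d\zeta)<\infty\quad\text{for all }k.
\end{equation}

\begin{thm}[\cite{LSY}, Theorem 2.2]\label{T:LSY}
Let $\gamma>0$ be small. Let $V$ be a deterministic symmetric matrix with $\norm V\le n^C$ and $c\le\im m_V(z)\le C$ for $|\re z-E|\le n^{-1/10}$ and $n^{-1+\gamma}\le\im z\le10$. Let $T\asymp n^{-1+2\gamma}$, and let $\rho_T$ be the density whose Stieltjes transform is the unique solution in the upper half-plane of $m(z)=m_V(z+Tm(z))$. Then the correlation sums of $V+\sqrt TW$ at $E$, scaled by $n\rho_T(E)$, converge to the GOE limits for smooth compactly supported test functions, uniformly in such $V$.
\end{thm}

\section{Proofs}\label{S:Proofs}

\subsection*{The inductive statement}
Let $Z$ be a centred Gaussian matrix with the covariance of $H$, and take $H,Z,W$ independent. Put
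\[
 \sR=\E Z\otimes Z-\E W\otimes W,\qquad\text{so that}\qquad\sR(B)=\sS(B)-\av B\Id-B^\top/n .
\]
Given a small $\gamma>0$, set
\[
 \mu=n^{-\delta/2},\quad\lambda=n^{-2\sigma},\quad\varrho=n^{-\sigma/5},\quad q=\lceil8/\sigma\rceil,\quad a=\tfrac1{10}\min(\gamma,\sigma/5).
\]
Then choose $\eps=4\sigma/k_0$, where the integer $k_0$ is large in terms of $\delta,\sigma,\gamma$. We write $\xi\lesssim\zeta$ for $\xi\prec n^{C\eps}\zeta$, where $C$ depends only on $q$. In particular $C$ does not depend on the order of any moment that we compute.

At the $k$-th scale we use the notation
\[
 t=n^{-k\eps},\quad K=nt,\quad A=H-E,\quad G_z=(A-z)^{-1},\quad m_z=\av{G_z},\quad w=it,\quad D=D_t(A),
\]
\[
 L=\Id+\sum_{j=1}^kn^{j\eps}\chi(n^{j\eps}A),\qquad\norm J_L=t\norm{L^{1/2}JL^{1/2}}_{2q}.
\]
We have $cn^{-\eps}D\le L\le CD$. The advantage of $L$ is that it is constant on the spectral window $[-t,t]$ of $A$.

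\begin{prop}\label{P:ind}
Let $k\ge k_0$ and $t\ge n^{-1+\gamma-\eps}$. Uniformly for $E$ in compact subsets of $(-2,2)$, the following hold.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item $|m_{iy}-m_{sc}(E+iy)|\prec n^{-a}$ for $t\le y\le1$.
\item $\norm{\sR(G_{iy})}_L\prec\varrho$ for $t\le y\le1$.
\item $\norm{\sR[L]_I}_{2q}\prec\lambda K^{\theta(I)}/t$ for every set $I$ of legs, where $\theta(I)=\big||I|-2\big|/4$.
\item $\min_{b\in\R}\hs{L^{1/2}(B-b\Id)L^{1/2}}\prec n^{4\sigma}\hs B$, uniformly in deterministic real symmetric $B$.
\end{enumerate}
\end{prop}

The induction has a bounded number of steps. These bounds must be reproduced with $\prec$, whereas $\lesssim$ suffices for error terms.

We first record consequences of (P1)--(P4) at a given scale. By (P1), $\im m_w\ge c$ w.o.p.\ and $\av D\lesssim1$. Let
\[
 \mathcal Z=\{z:\ |z|\le3t,\ |\im z|\ge tn^{-2\eps}\}.
\]
For $z\in\mathcal Z$ we have $|G_z|\lesssim D$ and $|G_z-G_w|\lesssim tD^2$. Since $\norm D\le C/t$, for $r\ge1$ we get
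\begin{equation}\label{eq:D}
 \norm D_r\lesssim K^{1/r}/t,\qquad\norm{(G_z-G_w)D^{-1}}_r\lesssim K^{1/r}.
\end{equation}
The choice $z=\bar w$ bounds $(\im G_w)D^{-1}$. Next, $\E_Z\widehat Z^2=D^{1/2}\sS(D)D^{1/2}$. Thus (P2), (P3) and \eqref{eq:Kh} give
\begin{equation}\label{eq:Z}
 \norm{\E_Z\widehat Z^2}\lesssim1/t,\qquad\tn Z\lesssim t^{-1/2},\qquad v(\widehat Z)^2\lesssim(\lambda+K^{-1})/t,
\end{equation}
and the same bounds hold for $W$. Define
\[
 c(X)=\av{X\im G_w}/\im m_w,\qquad X^\circ=X-c(X)\Id .
\]
By \eqref{eq:D} and \eqref{eq:Z},
\begin{equation}\label{eq:c}
 |c(X)|\,\hs D\lesssim\hs{\widehat X},\qquad c(Z)^2\lesssim(\lambda+K^{-1})/n\lesssim t/K .
\end{equation}

Call a function of $A$ \emph{tame} if it is $\Id$, or $G_z$ with $z\in\mathcal Z$, or one of the functions \eqref{eq:HS} with $tn^{-\eps}\le y\le1$, or a bounded linear combination of these. Thus $L$ is tame. For tame $u$ and $j\le3$, the matrix $D^{-1/2}(\partial_U^ju)D^{-1/2}$ is an integral of products
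\begin{equation}\label{eq:tame}
 J_0\widehat UJ_1\cdots\widehat UJ_j
\end{equation}
against a measure of mass $O(n^{C\eps})$. Here the $J_i$ are contractions that depend only on $A$. Mixed derivatives have the same form. By \eqref{eq:stab}, the resulting bounds persist on the ball
\[
 \mathcal B=\{A+U:\ \tn U\le\mu^{1/2}\}.
\]

\subsection*{Integration by parts}
In this subsection we assume (P1)--(P4) at the scale $t$. Put $s=t\mu^2$. Let $X_i'$ be independent copies of the $X_i$. Let $\omega_i$ be Bernoulli variables with means at most $s$, independent of each other and of everything else. Set
\[
 Y=\sum\omega_iX_i,\qquad Y'=\sum\omega_iX_i',\qquad V=H-Y,\qquad H'=V+Y'.
\]
Given $(\omega,V)$, the matrices $Y$ and $Y'$ are centred and i.i.d. Moreover $Y'$ is independent of $H$, and $(H',Y)$ has the law of $(H,Y')$.

\begin{lemma}\label{L:res}
Simultaneously for $E$ in a compact subset of $(-2,2)$, we have $\tn{Y'^\circ}\lesssim\mu$ and $\min_b\tn{Y-b\Id}\lesssim\mu$.
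\end{lemma}

\begin{proof}
By (P4) and \eqref{eq:c}, $\tn{X_i'^\circ}\lesssim n^{4\sigma-\delta}\le\mu$. Given $H$, the matrix $D^{1/2}Y'^\circ D^{1/2}$ has variance of norm $\lesssim s/t=\mu^2$, by \eqref{eq:Z} and \eqref{eq:c}. So \eqref{eq:Ro} proves the first bound.

Let $c'(E)$ be the shift $c(Y')$ computed from $H-E$, and let $c''(E')$ be the shift of $Y$ computed from $H'-E'$. They are continuous in the energy, and are bounded by $\norm{Y'}$ and $\norm Y$, which are $\prec\mu$. Hence there is $E'=E+o(1)$ with $E'+c''(E')=E+c'(E)$. Since $H+Y'=H'+Y$,
\[
 (H-E)+(Y'-c'(E))=(H'-E')+(Y-c''(E')).
\]
Apply the first bound and \eqref{eq:stab} to each side. They show that $D_t(H-E)$ and $D_t(H'-E')$ are comparable. The first bound for $(H',Y)$ now gives the second bound.
\end{proof}

The scalar parts of $Y$ and $Y'$ can exceed $t$, so we let the window move with the matrix. For $E_0\in(-2,2)$ define $e(M)$ by
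\[
 \av{\arctan((M-e(M))/t)}=\frac\pi2\int\operatorname{sgn}(x-E_0)\rho(x)\,dx .
\]
Then $e(M+b\Id)=e(M)+b$. The macroscopic semicircle law \eqref{eq:glob}, proved below independently of the induction, gives $e(H)=E_0+o(1)$ w.o.p. So the preceding estimates hold at the random energy $E=e(H)$. Conversely, $E_0\mapsto e(H)$ is Lipschitz in the bulk w.o.p., because $\im m_w\ge c$. An estimate proved at $E=e(H)$, uniformly in $E_0$, therefore holds at all bulk energies.

\begin{lemma}\label{L:ibp}
Let $f(A;X)$ be smooth in $A$ and linear in $X$, with $f(A;\Id)=0$. Assume that $f$ and its first derivative are bounded by a polynomial in $n$ and $\norm A$. Take $A=H-e(H)$. Suppose that w.o.p.\ the first two derivatives of $f(\,\cdot\,;X)$ on $\mathcal B$, in directions $U$ with $\tn U\le1$, are bounded by $\xi t\tn X$, where $\xi=\xi(H)$. Then
\[
 \big|\E\big[f(A;A)-\partial_{Z^\circ}f(A;Z)\big]\big|\lesssim\mu\,\E\xi .
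\]
\end{lemma}

\begin{proof}
The first two derivatives of $\av{\arctan(A/t)}$ in the direction $U$ are $\av{U\im G_w}$ and $-2\av{U(\re G_w)U\im G_w}$. On $\mathcal B$ they are $\lesssim t\tn U$ and $\lesssim t\tn U^2$, by \eqref{eq:D}. Also $|\partial_Um_w|\lesssim\tn U$, so $\im m_w\ge c/2$ on $\mathcal B$. Implicit differentiation gives $\partial_Ue=c(U)$, and shows that the first two derivatives of $e$ are $\lesssim t$. Since $\tn\Id\le C/t$, the function $\tilde f(M;X)=f(M-e(M);X)$ obeys the derivative bounds of $f$, up to $n^{C\eps}$, within distance $\mu^{3/4}$ of $A$.

The function $\tilde f$ is unchanged when a multiple of $\Id$ is added to either argument. Lemma~\ref{L:res} and Taylor's formula thus give, with errors $\lesssim\xi t\mu^3$,
\[
 \tilde f(H;Y)\approx\tilde f(V;Y)+\partial_Y\tilde f(V;Y),\qquad\partial_{Y'}\tilde f(V;Y')\approx\partial_{Y'}\tilde f(H;Y').
\]
Take $\E\omega_i=s$ for all $i$. Then $\E(Y\mid H)=sH$, so $\E\tilde f(H;Y)=s\,\E f(A;A)$. Conditioning on $(\omega,V)$ gives $\E\tilde f(V;Y)=0$ and $\E\partial_Y\tilde f(V;Y)=\E\partial_{Y'}\tilde f(V;Y')$. Finally, $Y'$ is independent of $H$ and has the covariance of $\sqrt sZ$. Hence $\E\partial_{Y'}\tilde f(H;Y')=s\,\E\partial_{Z^\circ}f(A;Z)$. Divide by $s=t\mu^2$.
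\end{proof}

\subsection*{Proof of Proposition \ref{P:ind}: the first scale}
Here $t=n^{-4\sigma}$. Put $G(z)=(H-z)^{-1}$ for $|\re z|\le10$ and $n^{-8\sigma}\le|\im z|\le10$. In this subsection $\approx$ means equality up to an error of operator norm $\prec n^{-\delta/6+C\sigma}$, with $C$ absolute. If $c_0$ is small, such errors are negligible.

By \eqref{eq:Kh} and \eqref{eq:Ro}, $\norm H+\norm Z\prec1$. With $\E\omega_i=\mu^2$ we also have $\norm Y+\norm{Y'}\prec\mu$. Repeat the Taylor expansion in Lemma~\ref{L:ibp} with operator norms and without a shift. With no inductive hypothesis, it gives
\begin{equation}\label{eq:ibp0}
 |\E[f(H;H)-\partial_Zf(H;Z)]|\prec\mu\,\E\xi
\end{equation}
whenever the first two derivatives of $f(\,\cdot\,;X)$ are at most $\xi\norm X$ within distance $\mu^{1/2}$ of $H$.

Let $\Theta(H;X)$ be linear in $X$, with values in the operators on a space of dimension at most $n^2$. Suppose that $\Theta$ and its first three derivatives are at most $n^{C\sigma}\norm X$, and that $\norm{\Theta(H;Z)}\prec n^{C\sigma}\mu$. We claim that
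\begin{equation}\label{eq:div}
 M:=\Theta(H;H)-\E_Z\partial_Z\Theta(H;Z)\approx0 .
\end{equation}
Apply \eqref{eq:ibp0} to $f=\tr(\Theta(H;X)M^*(MM^*)^{p-1})$. With $b=n^{1/p+C\sigma}$, H\"older's inequality yields
\[
 \E\norm M_{2p}^{2p}\prec b^3\mu\,\E(\norm M_{2p}+b\mu^{1/2})^{2p-3}.
\]
Since $p$ is arbitrary, \eqref{eq:div} follows. In the three applications below, the bound on $\Theta(H;Z)$ comes from Lemma~\ref{L:tensor} and (A2).

First take $\im z>0$, $N=(z+\sS(G))^{-1}$ and $\Theta=\sS(NXG)$. Here $\norm N\le1/\im z$, and $\partial_ZN=N\sS(GZG)N\approx0$ by Lemma~\ref{L:tensor}. So \eqref{eq:div} reads $\sS(G)+\sS(N)\approx0$. Put $\Delta=\sS(G)-m_{sc}\Id$. Then $N=-m_{sc}(\Id-m_{sc}\Delta)^{-1}$, and if $\norm\Delta\le1/2$ we obtain
\[
 \norm\Delta\le(1+Cn^{-\delta})\frac{|m_{sc}|^2\norm\Delta}{1-\norm\Delta}+n^{-\delta/6+C\sigma}\quad\text{w.o.p.}
\]
We have $|m_{sc}|^2\le(1+\im z)^{-1}$, and $\norm\Delta\le1/4$ when $\im z=10$. By continuity in $\im z$, $\Delta\approx0$ throughout. Taking traces, we conclude that
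\begin{equation}\label{eq:glob}
 \sS(G)\approx m_{sc}\Id,\qquad m_H\approx m_{sc},\qquad\sR(G)\approx0 .
\end{equation}
Since $L\le C/t$, this proves (P1) and (P2), while (P4) is immediate.

By (A2) and Lemma~\ref{L:tensor}, $\norm{\sR_{\{1,2\}}}+\norm{\sR_{\{1\}}}\le Cn^{-\delta}$. Hence also $\hs\sR\le Cn^{1/2-\delta}$. These bounds prove (P3), except for $I=\{1,3\},\{1,4\}$ and their complements. For those we use the gap.

Write $J\boxtimes J'$ for the map $B\mapsto JBJ'$. Apply \eqref{eq:div} to $\Theta=\sR(XG\boxtimes\Id)\sR$ and use \eqref{eq:glob}. This gives $\sR(G\boxtimes\Id)\sR\approx m_{sc}\sR^2$. By transposition the same holds for $\Id\boxtimes G$. Now let $G_j=G(z_j)$ and $m_j=m_{sc}(z_j)$, and take $\Theta=\sR(XG_1\boxtimes G_2)\sR$. For $\mathsf X=\sR(G_1\boxtimes G_2)\sR$ we get
\[
 m_1^{-1}\mathsf X\approx\sR(\Id\boxtimes G_2)\sR+\sR(\Id\boxtimes G_2)\sS(G_1\boxtimes G_2)\sR .
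\]
Here $\sS$ may be replaced by $\sR$, because the map $B\mapsto\av B\sR(G_2)$ has norm at most $\norm{\sR(G_2)}$. Therefore $\mathsf X\approx m_1m_2(\sR^2+\sR\mathsf X)$.

Let $\mathsf Q$ be the spectral projection of $\sR$ onto the eigenvalues of modulus at least $t^2$. By (A3),
\[
 \mathsf Q(G_1\boxtimes G_2)\mathsf Q\approx m_1m_2(1-m_1m_2\sR)^{-1}\mathsf Q,
\]
which has norm $O(n^\sigma)$. The same bound holds when a resolvent is replaced by $\Id$. Integrating with \eqref{eq:HS} gives $\norm{\mathsf Q(L\boxtimes L)\mathsf Q}\prec n^\sigma$, since the region $|\im z|<n^{-8\sigma}$ contributes less than any power of $n$. Consequently
\[
 \norm{\sR[L]_{\{1,4\}}}\le\norm{\mathsf Q(L\boxtimes L)\mathsf Q}+t^2\norm L^2\prec n^\sigma .
\]
Passing to $\norm\cdot_{2q}$ costs a factor $n^{1/q}\le n^\sigma$. As $\lambda/t=n^{2\sigma}$, this completes (P3).

\subsection*{Proof of Proposition \ref{P:ind}: the inductive step}
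Assume (P1)--(P4) at a scale $t\ge n^{-1+\gamma}$, and take $E=e(H)$. Put
\[
 \tau=n^{-\eps},\qquad\eta=\tau t,\qquad P=\eta^{-1}\chi(A/\eta).
\]
The weight at the next scale is $L+P$.

\smallskip\noindent\emph{Step 1.} Let $z\in\mathcal Z$. We show that, for deterministic $b\ge1$,
\begin{equation}\label{eq:step1}
 |m_z-m_w|\prec b\quad\Longrightarrow\quad\norm{\sR(G_z)}_L\prec b\varrho .
\end{equation}
Put $\Psi=n^{1/2q}$. Note that $D^{1/2}\sR(D^{1/2}JD^{1/2})D^{1/2}=\sR[D](J)$. By Lemma~\ref{L:tensor}\,iii),
\begin{equation}\label{eq:RL}
 \norm{\sR(D^{1/2}JD^{1/2})}_L\lesssim\lambda^{1/q}\norm J_{2q}\le\Psi\norm J .
\end{equation}
By (P3) and Lemma~\ref{L:tensor}\,i),
\[
 t\norm{\sR[D]_{\{1\}}}\lesssim\min\big(\lambda K^{1/4},(\lambda+K^{-1})^{1/2}\big)\le2\lambda^{1/2}.
\]
So Lemma~\ref{L:tensor}\,ii) gives, for contractions $J_1,J_2$ depending only on $H$,
\begin{equation}\label{eq:RZ}
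 \norm{\sR(D^{1/2}J_1\widehat ZJ_2D^{1/2})}_L\lesssim\Psi\lambda^{1/2}t^{-1/2}.
\end{equation}

Let $\Theta(X)=[A,(\im G_w)X(G_z-G_w)]$. Since $A\im G_w=\im(wG_w)$ and $A(G_z-G_w)=zG_z-wG_w$, this is a sum of terms $O(t)\,G_{z_1}XG_{z_2}$ with $z_1,z_2\in\{z,w,\bar w\}$. Put $J=\sR(G_z)$. For $p$ divisible by $2q$, apply Lemma~\ref{L:ibp} to
\[
 f(A;X)=\frac1p\,\frac d{d\vartheta}\Big|_{\vartheta=0}\norm{J+\vartheta\,\sR(\Theta(X))}_L^p .
\]
This function vanishes at $X=\Id$ and at $X=A$. It is a sum of products of traces. Each product has $p$ factors $tL$, $p-1$ factors $J$ or $J^*$, and one factor $\sR(\Theta(X))$ or its adjoint. Two derivatives affect at most two of the factors $J$. By \eqref{eq:tame} and \eqref{eq:RL}, $\norm J_L\lesssim\Psi$, and $\norm J_L$ varies by less than $\varrho$ on $\mathcal B$. H\"older's inequality thus allows $\xi\lesssim\Psi^3(\norm J_L+\varrho)^{p-3}$.

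We expand $\E_Z\partial_{Z^\circ}f(A;Z)$. Consider first the terms in which the derivative hits $L$ or $J$, or in which its part $c(Z)\partial_\Id$ hits $\Theta$. Each contains a factor of the form \eqref{eq:RZ}. By \eqref{eq:Z} and \eqref{eq:c}, they are $\lesssim\lambda^{1/2}\Psi^3\norm J_L^{p-3}$.

In the remaining term $\partial_Z$ hits $\Theta$. Split the covariance of $Z$ as $\E W\otimes W+\sR$. By \eqref{eq:self}, the first part replaces $\Theta$ by
\[
 (\im m_w)(G_z-G_w)-(m_z-m_w)\im G_w .
\]
By (P2), it contributes $(\im m_w)\norm J_L^p$ with an error $\prec b\varrho\norm J_L^{p-1}$. The second part replaces $\Theta$ by terms $O(t)\,G_{z_1}\sR(G_{z_3})G_{z_2}$ with $z_3\in\{z_1,z_2\}$. By the first inequality in \eqref{eq:RL}, these contribute $\lesssim\lambda^{1/q}(\norm J_L+\varrho)\norm J_L^{p-1}$. Absorbing the small multiple of $\norm J_L^p$, we find
\[
 \E\norm J_L^p\prec b\varrho\,\E\norm J_L^{p-1}+n^{C\eps}\Psi^3(\lambda^{1/2}+\mu)\,\E(\norm J_L+\varrho)^{p-3}.
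\]
The last coefficient is at most $\varrho^3$, since $\Psi^3\lambda^{1/2}\le n^{-13\sigma/16}$. Young's inequality proves \eqref{eq:step1}. As $|m_z|\lesssim1$, we know in particular that $\norm{\sR(G_z)}_L\lesssim\varrho$.

\smallskip\noindent\emph{Step 2.} Let $z\in\mathcal Z$ with $\im z>0$. Put
\[
 \kappa=\frac{m_z-m_w}{\im m_w},\qquad Q_z=1+(E+z)m_z+m_z^2,\qquad\mathcal E=Q_z-Q_w-\kappa\im Q_w ,
\]
and $h(X)=\av{X(G_z-G_w-\kappa\im G_w)}$. Then $h(\Id)=0$. The terms containing $E$ cancel in $\mathcal E$, so $\mathcal E$ is a function of $A$.

On $\mathcal B$, the functions $\kappa,\mathcal E$ and their first two derivatives are $\lesssim1$. The function $h(X)$ and its first two derivatives are $\lesssim t\tn X$. To see this, telescope each difference of products of resolvents, and use \eqref{eq:D} with $r=1$. Using \eqref{eq:D} with $r=2$ and \eqref{eq:Z}, we also have
\begin{equation}\label{eq:hZ}
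 |h(Z)|+|\av{Z\im G_w}|\lesssim(t/K)^{1/2}.
\end{equation}

Now $\E_Z\av{Z\partial_ZG_z}=-m_z^2-\av{G_z^2}/n-\av{G_z\sR(G_z)}$, and the middle term is $\lesssim1/K$. In $\E_Z\partial_Zh(Z)$, the terms containing $\sR$ combine to
\[
 -\av{(G_z-G_w)\sR(G_z+G_w)}+2\kappa\av{(\im G_w)\sR(\re G_w)}.
\]
This is $\lesssim\varrho$ by Step 1 and \eqref{eq:D}. The terms containing $\partial_Z\kappa$ or $c(Z)$ are $\lesssim K^{-1/2}$, by \eqref{eq:hZ} and \eqref{eq:c}. Thus
\[
 |h(A)-\E_Z\partial_{Z^\circ}h(Z)-\mathcal E|\lesssim\varrho+K^{-1/2}.
\]
Apply Lemma~\ref{L:ibp} to $f=h\,\overline{\mathcal E}|\mathcal E|^{2p-2}$, using \eqref{eq:hZ} when the derivative hits $\mathcal E$. This gives
\[
 \E|\mathcal E|^{2p}\lesssim(\varrho+K^{-1/2}+\mu)\,\E(|\mathcal E|+n^{-a})^{2p-3}.
\]
Hence $|\mathcal E|\prec n^{-a}$, and so $|Q_z|\prec(1+|\kappa|)n^{-a}$.

At the point $E+z$ we have $Q_z=(m_z-m_{sc})(m_z-1/m_{sc})$, and the second factor has imaginary part at least $c$. Since $|\kappa|\lesssim1$, we first get $m_z-m_{sc}=o(1)$. Then $\kappa$ is bounded, and so
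\begin{equation}\label{eq:ll}
 |m_z-m_{sc}(E+z)|\prec n^{-a},\qquad\norm{\sR(G_z)}_L\prec\varrho\qquad(z\in\mathcal Z).
\end{equation}
The second bound follows from \eqref{eq:step1} with $b=1$. Since $\eta(L+P)\le2tL$, we have proved (P1) and (P2) at the next scale.

\smallskip\noindent\emph{Step 3.} Put $\varphi=\chi(2A/t)$. Then $\varphi P=P$, $\varphi\le tL$, and $L$ is constant on the support of $\varphi$. By (P1) and \eqref{eq:ll}, w.o.p.\ $A$ has at most $Cny$ eigenvalues in $[-y,y]$ for all $y\ge\eta$. Integrating $\im m_{x+i\eta}$ over $|x|\le t/4$ shows that $\tr\varphi\ge cK$. Hence, w.o.p.,
\begin{equation}\label{eq:count}
\begin{gathered}
 \av\varphi\ge ct,\qquad\av P\le C,\qquad\rank P\le C\tau K,\qquad\hs P\le C\sqrt{n/\eta},\\
 \hs{\varphi L^{-1}}\le Ct\sqrt K,\qquad\hs L\le C\sqrt K/t .
\end{gathered}
\end{equation}

We treat (P3) and (P4) together. In the first case let $T=\sR$, with $I$ arbitrary. In the second case let
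\[
 T=B-b(A)\Id,\qquad b(A)=\tr(B\varphi)/\tr\varphi,\qquad I=\{1,2\}.
\]
To define $b$ everywhere, modify its denominator smoothly where it is smaller than $1$.

In the second case $T$ depends on $A$, and we need three facts about it. First, $\hs{T[L]}\prec n^{4\sigma}\hs B$. Indeed, if $b_*$ is the minimizer in (P4), then \eqref{eq:count} gives $|b(A)-b_*|\hs L\le C\hs{(B-b_*\Id)[L]}$. Second, $\varphi$ has rank $\lesssim K$ throughout $\mathcal B$. So do its first two derivatives, being limits of finite differences. Hence $|\tr(T\partial_U^j\varphi)|\lesssim t\sqrt K\hs{\widehat T}\tn U^j$ and $|\tr\partial_U^j\varphi|\lesssim K\tn U^j$ for $j\le2$. It follows that $|\partial_U^jb|\,\hs D\lesssim\hs{\widehat T}\tn U^j$ on $\mathcal B$ for $j=1,2$. Third, $\partial_Zb=\tr(T\partial_Z\varphi)/\tr\varphi$, so \eqref{eq:Z} gives the better bound
\begin{equation}\label{eq:bZ}
 |\partial_Zb|\,\hs D\lesssim(tK)^{-1/2}\hs{\widehat T}.
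\end{equation}

For a set $\cJ$ of legs, let $a_j=P$ for $j\in\cJ$ and $a_j=L$ otherwise. Put $N_{I,\cJ}=\norm{T[a_1,a_2,\dots]_I}_{2q}$. We claim that
\begin{equation}\label{eq:claim}
 N_{I,\cJ}\prec\frac\lambda t\big(K^{\theta(I)}+\tau^{-|\cJ|/4}\big)\ \text{ in the first case},\qquad
 N_{I,\cJ}\prec n^{4\sigma}\hs B\ \text{ in the second}.
\end{equation}
This will finish the induction. Indeed, $\norm{T[L+P]_I}_{2q}\le\sum_\cJ N_{I,\cJ}$, and the first bound in \eqref{eq:claim} is at most $2\lambda(n\eta)^{\theta(I)}/\eta$.

We prove \eqref{eq:claim} by induction on $|\cJ|$. The case $\cJ=\emptyset$ is known. Otherwise, after relabelling and passing to the complement of $I$ if necessary, assume that $1\in\cJ\cap I$. Rescale $T$ so that the claimed bound equals $1$. Then
\[
 \norm{T[D]_I}_{2q}\lesssim1,\qquad\norm{T[D]_{I\setminus\{1\}}}_{2q}\lesssim K^{1/4}.
\]
With $a_I=\bigotimes_{j\in I}a_j$, write
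\[
 F=N_{I,\cJ}^{2q}=\tr\big(T_I^\top a_IT_I\,a_{I^c}\big)^q .
\]
Mark one of the $q$ factors $T_I^\top a_IT_I$. Let $h(X)$ be obtained from $F$ by replacing $a_1=P$, in the marked factor only, with
\[
 \Theta(X)=t^{-1}[A,\varphi XP].
\]
This $\Theta(X)$ is a sum of two terms $t\,uXu'$ with $u,u'$ tame. By \eqref{eq:tame} and H\"older's inequality, $F$ and its first two derivatives are $\lesssim1$ on $\mathcal B$. The corresponding bound for $h(X)$ is $t\tn X$. Since $h(\Id)=h(A)=0$, Lemma~\ref{L:ibp} gives
\begin{equation}\label{eq:SD}
 |\E\,\partial_{Z^\circ}(F^{p-1}h)(Z)|\lesssim\mu\,\E(F+1)^p .
\end{equation}

Call a term \emph{negligible} if it is $\lesssim(\varrho+\lambda^{1/q}+K^{-1/8})(F+1)^p$. The terms of \eqref{eq:SD} containing $c(Z)$ or $\partial_Zb$ are negligible, by \eqref{eq:c} and \eqref{eq:bZ}. Three kinds of terms remain.

\emph{(a) The derivative hits a weight outside the marked factor.} Put $\widehat T_I=T[D]_I$. Distribute factors $D^{1/2}$ over the legs of every copy of $T$. The marked factor then becomes $t$ times an integral of matrices
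\[
 M=\widehat T_I^\top(J_1\widehat ZJ_2\otimes J_3)\widehat T_I,
\]
where the $J_i$ are contractions. Let $Y=(J_2\otimes\Id)\widehat T_I\widehat T_I^\top(J_2\otimes\Id)^*$. By H\"older's inequality, Lemma~\ref{L:tensor}\,iii) and \eqref{eq:ptr},
\begin{align*}
 \norm{\E_ZMM^*}_{q/2}&\lesssim\norm{\E_Z(\widehat Z\otimes\Id)Y(\widehat Z\otimes\Id)}_q\\
 &\lesssim\frac{\lambda^{2/q}}t+\frac{\norm D_q\norm D}n\norm{T[D]_{I\setminus\{1\}}}_{2q}^2
 \lesssim\frac{\lambda^{2/q}+K^{-1/4}}t .
\end{align*}
The same bound holds for $M^*M$. So \eqref{eq:Kh} gives $\norm M_q\lesssim t^{-1/2}(\lambda^{1/q}+K^{-1/8})$. The differentiated weight costs $\tn Z\lesssim t^{-1/2}$. All these terms, including those from $F^{p-1}$, are therefore negligible.

\emph{(b) The derivative hits $\Theta$.} Split the covariance as in Step 1. By \eqref{eq:HS}, the part $\sR$ replaces $\Theta$ with integrals of $t\,G_z\sR(G_z)u'$ and $t\,u\sR(G_z)G_z$, where $|z|\le3t$. For $z\in\mathcal Z$ these are negligible by \eqref{eq:ll}. The other $z$ have $|\im\zeta|\le2n^{-\eps}$ in \eqref{eq:HS}, and contribute less than any power of $n$.

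By \eqref{eq:self}, the GOE part replaces $\Theta$ with $t^{-1}\av\varphi P-\av P\varphi/t$. The first summand yields $t^{-1}\av\varphi F^p\ge cF^p$. Since $\varphi/t\le L$, H\"older's inequality bounds the contribution of the second by $CN_{I,\cJ\setminus\{1\}}^2F^{p-1/q}$.

\emph{(c) The derivative hits $a_j$ in the marked factor, where $j\in I\setminus\{1\}$.} The part $\sR$ of the covariance acts on the legs $1,j$ as an operator of norm $\lesssim t\norm{\sR[D]_{\{1,3\}}}\lesssim\lambda$. It is negligible.

The GOE part is given by \eqref{eq:cross}. It vanishes if $a_j=L$, because $L$ is constant on the support of $\varphi$. If $a_j=P$, it equals
\[
 K^{-1}(P_\alpha P_\beta-\varphi_\alpha P_\beta^2)(\delta_{\alpha\alpha'}\delta_{\beta\beta'}+\delta_{\alpha\beta'}\delta_{\beta\alpha'}).
\]
The second product of deltas gives a weighted exchange of the two legs. Relative to $D\otimes D$ it has norm $\lesssim1/K$, so it is negligible.

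The first product of deltas contracts the legs $1$ and $j$ within each of the two copies of $T$. Let $T^u$ be the tensor obtained by contracting these legs with a matrix $u$ and putting the weights $a_l^{1/2}$ on the other legs. View it as a matrix with rows indexed by $I\setminus\{1,j\}$. The contribution is at most
\[
 K^{-1}\big(\norm{T^P}_{2q}^2+\norm{T^\varphi}_{2q}\norm{T^{P^2}}_{2q}\big)F^{p-1/q}.
\]
Contracting two row legs with a matrix multiplies a Schatten norm by at most the Hilbert--Schmidt norm of that matrix. Thus \eqref{eq:count} gives
\[
 \norm{T^P}_{2q}\le C\sqrt{\tau K}\,N_{I,\cJ},\qquad\norm{T^{P^2}}_{2q}\le C\sqrt{n/\eta}\,N_{I,\cJ}.
\]
In the first case we also have
\[
 \norm{T^\varphi}_{2q}\le\hs{T^\varphi}\le\hs{\varphi L^{-1}}N'_j\le Ct\sqrt K\,N'_j,\qquad N_j':=N_{\{1,j\},\cJ\setminus\{1,j\}}.
\]
In the second case $T^\varphi=0$ by the choice of $b(A)$, and we put $N'_j=0$.

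Insert (a)--(c) into \eqref{eq:SD}. With $j$ ranging over $(I\cap\cJ)\setminus\{1\}$, we obtain
\[
 c\,\E F^p\le C\,\E\Big[N_{I,\cJ\setminus\{1\}}^2F^{p-1/q}+\tau F^p+\tau^{-1/2}\sum_jN_j'F^{p-1/2q}\Big]+o(1)\,\E(F+1)^p .
\]
In our normalization, \eqref{eq:claim} for smaller sets gives $N_{I,\cJ\setminus\{1\}}\prec1$ and $\tau^{-1/2}N_j'\prec1$. Since $\tau\to0$, Young's inequality yields $\E F^p\prec1$ for every $p$. Hence $F\prec1$, which proves \eqref{eq:claim} and the proposition. \qed

\subsection*{Proof of Theorem \ref{T:main}}
Part i) follows from (P1) and \eqref{eq:glob}.

For ii), apply (P4) at the last scale, where $t<n^{-1+\gamma}$, to $B=xx^\top$. Let $\Pi$ be the spectral projection of $A$ onto $[-t,t]$. Since $L\ge\Pi/t$, we have $\hs{\Pi xx^\top\Pi-b\Pi}\prec tn^{4\sigma}$ for some $b$. By i), $\rank\Pi\ge2$. So this matrix has the eigenvalues $-b$ and $|\Pi x|^2-b$, and $|\Pi x|^2\prec tn^{4\sigma}$. The bound is simultaneous in $E$, and $\gamma$ is arbitrary. This proves ii).

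For iii), fix $E$, a real function $g\in C_c^\infty(\R)$ and $k\ge1$. It suffices to show that the $k$-th moment of $\sum_jg(n(\lambda_j-E))$ has the GOE limit. Polarization and inclusion--exclusion then give the correlation sums for product test functions, and approximation gives the general case.

Take $\gamma$ small in terms of $\sigma$ and $k$, and take $\eps\le\gamma$. From now on $\lesssim$ allows factors $n^{C\gamma}$, with $C$ depending on $q$ and $k$. Choose a scale $t$ of Proposition~\ref{P:ind} with $n^{\sigma/30}\le K\le n^{\sigma/15}$, and keep $s=t\mu^2$. Put
\[
 f(M)=\Big(\frac1\pi\int g(x)\im m_M\Big(E+\frac{x+in^{-\gamma}}n\Big)dx\Big)^k .
\]
Convolution with the Poisson kernel of width $n^{-\gamma}$ changes $g(x)$ by $O(n^{-\gamma}/(1+x^2))$. For every ensemble satisfying $\mathcal G(\delta,\sigma)$, part i) implies $\av{D_{1/n}(H-E)}\prec1$. Hence $\E f(H)$ differs from the required moment by $o(1)$.

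We interpolate by deleting summands. Let $\zeta_i^j$ be independent Bernoulli variables with mean $(1-s)^j$, independent of the $X_i$ and of $W$. Put
\[
 H_j=\sum_i\zeta_i^jX_i+\sqrt{T_j}\,W,\qquad T_j=1-(1-s)^j .
\]
Stop at the first index $j_*$ with $T_{j_*}\ge n^{-1+2\gamma}$. Then $j_*\lesssim1/(sn)$. Counting the entries of $W$ as summands, these matrices satisfy $\mathcal G(\delta,\sigma)$ with uniform constants. This remains true if their Gaussian part is reduced or omitted.

Part i) thus allows us to apply Theorem~\ref{T:LSY} to $H_{j_*}$, conditionally on $V_*=\sum_i\zeta_i^{j_*}X_i$. For $z$ close to $E$, the map $m\mapsto m_{V_*}(z+T_{j_*}m)$ sends a disc of radius $o(1)$ about $m_{sc}(E)$ into itself. So the density in that theorem is $\rho(E)+o(1)$, and $\E f(H_{j_*})$ has the GOE limit. It remains to prove that
\begin{equation}\label{eq:final}
 |\E f(H_j)-\E f(H_{j+1})|\lesssim\beta:=sn(K^2\varrho+K^{-1}).
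\end{equation}
Indeed, $K^2\varrho+K^{-1}\le2n^{-\sigma/30}$, so these errors sum to $o(1)$.

Write $H$ for $H_j$, and $\sR$ for its tensor. Form $Y,Y',V,H'$ as before, with $\E\omega_i=s$ for the summands $\zeta_i^jX_i$ and $\omega_i=0$ for the Gaussian summands. Let $U=\sqrt{s(1-s)^j}\,W'$, where $W'$ is an independent GOE matrix. Then $H_{j+1}$ has the law of $V+U$, and
\begin{equation}\label{eq:mis}
 \E Y'\otimes Y'-\E U\otimes U=s\,\sR .
\end{equation}

Let $x_M(X)$ be the norm $\tn X$ formed with the weight $D_{1/n}(M-E)$, and put $\phi(x)=\min(x^2,x^3)$. For $M=H$ and $M=V$ we have $|\partial_X^lf(M)|\lesssim x_M(X)^l$ for $0\le l\le3$. By \eqref{eq:stab}, this persists within $x_M$-distance $n^{-\gamma}$ of $M$. Since $D_{1/n}\le CKD_t$, Lemma~\ref{L:res} gives $x_H(Y')\lesssim K\mu+n|c(Y')|$. By \eqref{eq:c},
\begin{equation}\label{eq:phi}
 \E\phi(x_{H'}(Y))=\E\phi(x_H(Y'))\lesssim(K\mu)^3+sn(\lambda+K^{-1})\lesssim\beta .
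\end{equation}

Call $Y$ \emph{small} if $x_V(Y)\le n^{-\gamma}$, and likewise for $Y'$. Suppose that $x_H(Y')$ and $x_{H'}(Y)$ are at most $n^{-\gamma}/2$. Applying \eqref{eq:stab} to $H+Y'=H'+Y$, and then to $V=H-Y$, shows that $Y$ and $Y'$ are both small. So $Y$ fails to be small with probability $\lesssim\beta$. Let $\Omega$ be the event $\p(Y\text{ is small}\mid\omega,V)\ge1/2$. Then $\p(\Omega^c)\lesssim\beta$. Conditional independence and \eqref{eq:stab} give
\begin{equation}\label{eq:phi2}
 \E[\phi(x_V(Y));\Omega]\le2\,\E[\phi(x_V(Y));Y'\text{ small}]\le C\,\E\phi(x_{H'}(Y))\lesssim\beta .
\end{equation}

The remainder in the second order Taylor expansion of $f(V+Y)$ at $V$ is $\lesssim\phi(x_V(Y))$. If $Y$ is not small, this follows by bounding each term separately. Use this expansion on $\Omega$, where the linear term has mean zero, and use $|f|\lesssim1$ on $\Omega^c$. With errors $\lesssim\beta$ we obtain
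\[
 \E f(H)-\E f(V)\approx\tfrac12\E[\partial_{Y'}^2f(V);\Omega]\approx\tfrac12\E\,\partial_{Y'}^2f(H).
\]
To justify the last step, note that the two second derivatives differ by $\lesssim x_V(Y)^3+x_V(Y')^3$ when $Y$ and $Y'$ are both small. On the remaining events, of probability $\lesssim\beta$, use $x^2\le1+\phi(x)$ together with \eqref{eq:phi} and \eqref{eq:phi2}.

By \eqref{eq:Kh}, $x_V(U)+x_H(U)\prec\sqrt{sn}\le K\mu$. The same argument therefore gives $\E f(V+U)-\E f(V)\approx\frac12\E\partial_U^2f(H)$. By \eqref{eq:mis}, what remains is $s/2$ times the contraction of $\partial^2f(H)$ with $\sR$.

The form $\partial_X^2f(H)$ is an integral, against a measure of mass $\lesssim1$, of terms $\av{XG_z^2}\av{XG_{z'}^2}$ and $\av{G_z^2XG_zX}$. Here $|z|\le C/n$ and $|\im z|=n^{-1-\gamma}$, and the same holds for $z'$. For such $z$ we have $|G_z|\lesssim KD$, where $D=D_t(A)$. Hence
\[
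 \norm{G_z^2D^{-1}}_1\lesssim nK^2,\qquad\hs{G_z^2D^{-1}}\lesssim nK^{3/2},\qquad\hs{(G_z-G_w)D^{-1}}\lesssim K^{3/2}.
\]
By (P3), terms of the first kind contribute $\lesssim K^3\lambda/t$. Terms of the second kind contribute
\[
 \av{G_z^2\,\sR(G_w)}+\av{G_z^2\,\sR(G_z-G_w)},
\]
which is $\lesssim(K^2\varrho+K^3\lambda)/t$ by (P2) and (P3). The total is $\lesssim nK^2\varrho$. This proves \eqref{eq:final} and the theorem. \qed

\end{document}
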